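\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OA}{\mathrm{OPT}_A}
\newcommand{\ON}{\mathrm{OPT}_N}
\newcommand{\LP}{\mathrm{LP}}

\begin{document}

\title{Adaptive Multi-Feature Profit Maximization with Arbitrary Thresholds and an Expected Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A customer in a social network hears about the features of a product separately, and buys once the features she has accepted outweigh her threshold. The guarantees of Chen, Guo and Wu for this model assume uniformly distributed thresholds. This makes profit additive over features, and so excludes customers who insist on several features together. We remove the assumption. As in their work, $q$ features spread by independent cascades from common seeds, feedback is full-adoption, and the budget holds in expectation over the policy's own coins. We assume that $q$ is fixed and that no single seed costs more than the budget.

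For arbitrary thresholds, deterministic ones included, we give a polynomial-time policy that seeds in at most $q$ rounds. On an $n$-node network it earns an $\Omega(1/\log^{q+1}n)$ fraction of the expected profit of the optimal fully adaptive policy. For $q\ge2$, there are instances on which every policy with $q-1$ rounds loses a polynomial factor. For the non-adaptive problem we obtain the ratio $\Omega(1/\log n)$. For $q\ge2$, neither problem admits the ratio $1/\log^{1-\epsilon}n$ unless NP has randomized quasi-polynomial-time algorithms. The main tool is a simulation of the optimal policy in which only a small random fraction of its observations are real.
\end{abstract}

\section{Introduction}
Viral marketing pays a few users of a social network to start cascades that reach many others. The algorithms for choosing these seeds rest mostly on diminishing returns. Submodularity gives a $(1-1/e)$-approximation when all seeds are chosen at once \cite{KKT}, and adaptive submodularity gives the same ratio when each cascade is observed before the next seed is chosen \cite{GK}.

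A purchase, however, often depends on several messages. A driver may buy an electric car only after being convinced of both its range and its safety, and the two messages may arrive through different friends. The multi-feature diffusion model (MF-model) of Guo \textit{et al.} \cite{GCW} describes this situation. Each feature has its own cascade, and a customer buys when the total weight of her accepted features reaches her threshold. Chen \textit{et al.} \cite{CGW} posed the multi-feature budgeted profit maximization (MBPM) problem in this model, with a budget on expected cost. They obtained the ratio $1-1/e$ for it and for its adaptive version, given an oracle for marginal profits.

Their thresholds are uniform on $[0,1]$. The probability of a purchase is then a sum of one term per feature, so features never complement one another. The driver above is not covered, and with such customers diminishing returns fail completely. If one seed tells a group about range and another tells it about safety, neither earns anything alone. Feedback also takes on a new role: it reveals which groups are already half convinced, and this can be worth a polynomial factor.

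We show that the adaptive problem can still be approximated well, whatever the thresholds are. Throughout, the number $q$ of features is fixed, each of the $n$ nodes costs at most the budget, and the budget is the expected budget of \cite{CGW}. Our contributions are the following.
\begin{itemize}
\item For the adaptive problem, we give a polynomial-time policy with at most $q$ rounds that has ratio $\Omega(1/\log^{q+1}n)$ against the optimal fully adaptive policy (Theorem~\ref{thm:main}). Each customer may have her own monotone purchase rule. This is our main result. To our knowledge, no polylogarithmic ratio was known even for two features.
\item For $q\ge2$, the number of rounds is optimal. Policies with $q-1$ rounds can lose a factor $\Omega(n^{1/q}/\log^{q-2}n)$, regardless of their running time (Theorem~\ref{thm:rounds}).
\item For the non-adaptive problem, we obtain the ratio $\Omega(1/\log n)$ (Theorem~\ref{thm:non}).
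\item For $q\ge2$, neither problem admits the ratio $1/\log^{1-\epsilon}n$ unless NP has randomized quasi-polynomial-time algorithms (Theorem~\ref{thm:hard}).
\end{itemize}

With small probability, our policy spends far more than the budget. Under the randomized Exponential Time Hypothesis (ETH), every efficient policy with a polylogarithmic ratio must sometimes do so, already for two features (Proposition~\ref{prop:hard}). The results are theoretical, and the degree of the polynomial running time grows with $q$.

\medskip
\noindent\textbf{Organization.} Section~\ref{sec:rel} reviews earlier work, and Section~\ref{sec:model} describes the model. Section~\ref{sec:non} treats the non-adaptive problem. Section~\ref{sec:ad} bounds the adaptive optimum by a multi-stage linear program, and Section~\ref{sec:alg} turns that program into a policy. Section~\ref{sec:low} proves the lower bounds, and Section~\ref{sec:con} concludes.

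\section{Related Works}\label{sec:rel}
Objectives that require several cascades to meet have mainly been studied without adaptivity and under a hard budget. Shan \textit{et al.} \cite{Shan} compared a user's activation probability with a fixed threshold and proved $n^{1-\epsilon}$-hardness; their model corresponds to unboundedly many features. Becker \textit{et al.} \cite{Becker} showed that balancing three or more campaigns is as hard as Densest $k$-Subgraph, and obtained a ratio of order $n^{-1/2}$ when three campaigns are required. Lu \textit{et al.} \cite{Lu} and Tu \textit{et al.} \cite{Tu} handled complementary products and co-exposure through submodular bounds on the objective. The closest precedent for our non-adaptive algorithm is due to Shi \textit{et al.} \cite{Shi}. They obtained a polylogarithmic ratio for a density version of partial set multi-cover with bounded requirements, by grouping the values of a linear program into powers of two. Our rounding is a randomized form of that idea.

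For a single cascade with full-adoption feedback, Chen and Peng \cite{CP} bounded the adaptivity gap on special graphs. De Azevedo and Hennebelle \cite{AH} recently proved the bound $O(\log n/\log\log n)$ on all directed graphs. Esfandiari \textit{et al.} \cite{EKM} showed that polylogarithmically many rounds suffice for adaptive submodular objectives. These arguments rely on diminishing returns. For stochastic probing of independent items, the adaptivity gap is constant for submodular objectives \cite{GNS,BSZ} and polylogarithmic for subadditive ones \cite{LLZ}. Our objective is not subadditive, and the cascades of different seeds are dependent. From \cite{GNS,BSZ} we take the idea of running the optimal policy on resampled outcomes. What we add is a sparse admixture of real outcomes, whose effect we control with likelihood ratios.

We solve our multi-stage program by the standard sample average method; see Swamy and Shmoys \cite{SS}. Our hardness proof combines Label Cover, used as in Feige \cite{Feige}, with a multi-scale gadget in the spirit of the unique coverage construction of Demaine \textit{et al.} \cite{DFHS}.

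\section{The MF-Model with Arbitrary Thresholds}\label{sec:model}
The network is a directed graph $G=(V,E)$ with $n\ge2$ nodes, and the features are $[q]=\{1,\dots,q\}$. Constants hidden by $O$ and $\Omega$ may depend on $q$.

\subsection{Diffusion of Features}
There is one \emph{layer}, a copy of $G$, for each feature. Edge $e$ is live in layer $i$ with probability $p_e^i\in[0,1]$, independently over all edges and layers. A \emph{realization} $\phi=(\phi^1,\dots,\phi^q)$ is an outcome of positive probability. We write $\Phi$ for the random realization and $\Phi^{<i}=(\Phi^1,\dots,\Phi^{i-1})$.

Let $R_v(\phi^i)$ be the set of nodes, including $v$, that reach $v$ by live edges of $\phi^i$. Seeds spread all features. Under a seed set $S$, node $v$ therefore accepts the features
\[
A_v(S,\phi)=\{i: S\cap R_v(\phi^i)\ne\emptyset\}.
\]

\subsection{Purchase Rules and Profit}
\begin{definition}[Purchase Rule]
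The purchase rule of $v$ is a monotone function $h_v:2^{[q]}\to[0,1]$ with $h_v(\emptyset)=0$, given as a table. A customer who has accepted the features $A$ buys with probability $h_v(A)$.
\end{definition}

Nonnegative weights $w_v^i$ summing to one, together with a threshold $\theta_v$ having any distribution on $(0,1]$, give the rule
\[
h_v(A)=\Pr\Big[\theta_v\le\sum_{i\in A}w_v^i\Big].
\]
Uniform thresholds give the additive rules of \cite{CGW}. Equal weights and $\theta_v=1$ give the \emph{conjunctive} rule, under which $v$ buys exactly when she accepts every feature.

Node $v$ has profit $b(v)\ge0$ and cost $0<c(v)\le B$, where $B$ is the budget. Write $c(S)=\sum_{u\in S}c(u)$ and
\[
f(S,\phi)=\sum_v b(v)\,h_v(A_v(S,\phi)).
\]
Let $W=\sum_v b(v)h_v([q])$. Seeding the node with the largest term in this sum is feasible and earns at least $W/n$. Our algorithms do this when $n$ is below a constant depending on $q$, so we may assume in their analyses that $n$ is large.

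\begin{remark}
In \cite{CGW} all $p_e^i$ are positive, whereas our lower bounds use some zeros. Replacing these zeros by $2^{-n}$ changes expected profits by at most $qn^22^{-n}W$, which does not affect the bounds.
\end{remark}

\section{Multi-Feature Budgeted Profit Maximization Problem}\label{sec:non}
\subsection{Problem Definition}
\begin{definition}[MBPM Problem]
Choose a random set $S$, independent of $\Phi$ and with $\E[c(S)]\le B$, to maximize $\E[f(S,\Phi)]$. The optimal value is $\ON$.
\end{definition}

Note that $\ON\ge W/n$. Hence additive errors $O(W/n^2)$ will be negligible.

\subsection{Algorithm}
We use the following notation for the rest of the paper:
\begin{gather*}
L=\lceil2\log_2n\rceil+1,\qquad \gamma=\frac1{4qL},\\
X=\Big\{x\in[0,1]^V:\sum_u c(u)x_u\le\gamma B\Big\},
\end{gather*}
and $x(R)=\sum_{u\in R}x_u$. The \emph{scales} are the $L$ numbers $1,2,4,\dots,2^{L-1}$. Every $z\in[n^{-2},1]$ has a scale $s$ with $1\le sz\le2$.

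The next two lemmas serve both problems.

\begin{lemma}[Rounding]\label{lem:round}
Let $x^1,\dots,x^r\in X$ with $r\le q$. Choose each scale $s$ with probability $1/(2s)$, and set $s=0$ with the remaining probability. Given $s$, put $u$ into $S_i$ with probability $\min\{1,sx_u^i\}$, independently for all $u$ and $i$. Then $\E[\sum_ic(S_i)]\le B$. Moreover, for any $R_1,\dots,R_r\subseteq V$ and $z=\min\{1,\min_ix^i(R_i)\}$,
\[
\Pr[S_i\cap R_i\ne\emptyset\text{ for all }i]\ge2^{-q-2}(z-n^{-2}).
\]
\end{lemma}
\begin{IEEEproof}
Given $s$, each $S_i$ has expected cost at most $s\gamma B$. The expected total is thus at most $Lr\gamma B/2\le B$.

For the second claim, assume $z\ge n^{-2}$. A scale with $1\le sz\le2$ is chosen with probability at least $z/4$. At that scale, $S_i$ misses $R_i$ with probability at most $e^{-sx^i(R_i)}<1/2$, independently for different $i$.
\end{IEEEproof}

\begin{lemma}[Sampling]\label{lem:sample}
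Let $g(\xi,\phi)\in[0,W]$, where $\xi$ ranges over a subset of a unit cube of dimension at most $2n$. Suppose $g$ is $nW$-Lipschitz in $\xi$ for the maximum norm. Take $M=O(n^5\log n)$ independent realizations. With probability at least $1-n^{-2}$, the sample mean of $g(\xi,\cdot)$ is within $W/n^2$ of its expectation for every $\xi$.
\end{lemma}
\begin{IEEEproof}
The domain has a $1/(4n^3)$-net with at most $(4n^3)^{2n}$ points. By Hoeffding's inequality, the error at a net point exceeds $W/(2n^2)$ with probability at most $2e^{-M/(2n^4)}$. Take a union bound. Passing from the net to any other point adds at most $W/(2n^2)$.
\end{IEEEproof}

For a nonempty $T\subseteq[q]$, define
\[
g_T(x,\phi)=\sum_vb(v)h_v(T)\min\Big\{1,\min_{i\in T}x(R_v(\phi^i))\Big\}.
\]
The non-adaptive algorithm picks $T$ uniformly at random. It maximizes the sample mean of $g_T$ over $X$, which is a linear program. It then applies Lemma~\ref{lem:round} to $|T|$ copies of the maximizer and seeds the union of the resulting sets.

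\begin{theorem}\label{thm:non}
For fixed $q$, arbitrary purchase rules and costs at most $B$, the MBPM problem has a randomized polynomial-time algorithm with expected profit $\Omega(\ON/\log n)$.
\end{theorem}
\begin{IEEEproof}
Let $S^*$ be an optimal random set and $y_u=\Pr[u\in S^*]$. Then $\gamma y\in X$. A union bound gives, for every $\phi$,
\[
\Pr[A_v(S^*,\phi)=T]\le\min\Big\{1,\min_{i\in T}y(R_v(\phi^i))\Big\}.
\]
Consequently $\sum_T\E[g_T(\gamma y,\Phi)]\ge\gamma\ON$. A customer who accepts all of $T$ contributes at least $b(v)h_v(T)$. By Lemmas~\ref{lem:round} and~\ref{lem:sample}, the algorithm is feasible and earns at least $2^{-2q-2}\gamma\ON-O(W/n^2)$.
\end{IEEEproof}

\section{Adaptive Multi-Feature Budgeted Profit Maximization Problem}\label{sec:ad}
\subsection{Problem Definition}
An adaptive policy chooses distinct seeds one at a time. After each seed it receives \emph{full-adoption feedback}: for every $i$, it sees the layer-$i$ states of all edges leaving nodes that have accepted feature $i$. We denote the policy's coins by $\tau$. There are finitely many deterministic policies, so $\tau$ may be assumed to take finitely many values.

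\begin{definition}[Adaptive MBPM Problem \cite{CGW}]
A policy $\pi$ with final seed set $S$ is feasible if $\E_\tau[c(S)]\le B$ under every realization. The goal is to maximize $f_{\rm avg}(\pi)=\E[f(S,\Phi)]$ over feasible policies. The optimal value is $\OA$.
\end{definition}

A policy has \emph{$r$ rounds} if it chooses its seeds in $r$ batches and receives feedback only between batches. Clearly $\OA\ge\ON\ge W/n$.

\subsection{The Layered Program}
Without adaptive submodularity, marginal profits do not bound $\OA$. We bound it instead by a program that handles one feature per stage.

Let $\sigma$ be a nonempty ordered list of distinct features. There are fewer than $e\cdot q!$ such lists. Whenever $\sigma$ is fixed, we rename the features so that $\sigma=(1,\dots,r)$, and we put $a_v=b(v)h_v(\{1,\dots,r\})$.

\begin{definition}[Layered Plan]
A layered plan for $\sigma$ consists of $x^1,\dots,x^r\in X$, where $x^i$ is a function of $\Phi^{<i}$. Its value is
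\[
\sum_va_v\,\E\Big[\min\Big\{1,\min_{i\le r}x^i(R_v(\Phi^i))\Big\}\Big].
\]
The largest value of a layered plan is $\LP_\sigma$.
\end{definition}

The information given to a plan does not depend on its decisions, so maximizing its value is a linear program. The next theorem is the core of the paper.

\begin{theorem}\label{thm:relax}
For fixed $q$, arbitrary purchase rules and costs at most $B$,
\[
\sum_\sigma\LP_\sigma\ge\Omega(L^{-q-1})\,\OA-O(W/n^2).
\]
\end{theorem}

A natural attempt is to let $x^i$ be proportional to the optimal policy's seed probabilities given $\Phi^{<i}$. This can lose almost everything. The policy might use irrelevant edges of layer~1 to choose among many identical markets. Then $x^1$ is spread over all markets, $x^2$ is concentrated on one, and their minimum is tiny. We will instead take seed probabilities in a simulation where most observations are fictitious.

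\subsection{Committing to a Budget}
The simulation need not preserve a constraint that holds realization by realization, so we first replace it. Call a policy \emph{committed} if there is a function $\beta(\tau)$ with $\E[\beta]\le B$ such that $c(S)\le\beta(\tau)$ always.

\begin{lemma}\label{lem:commit}
Some committed policy earns at least $\OA/(64L)$.
\end{lemma}
\begin{IEEEproof}
Choose each scale $s$ with probability $1/(8sL)$ and set $\beta=8sB$. With the remaining probability set $\beta=0$ and stop. Then $\E[\beta]=B$. Run $s$ independent copies of an optimal policy one after another, showing each copy only the feedback of its own seeds. Halt before any seed that would take the cost above $\beta$.

For the analysis, draw $\vartheta_v$ uniformly from $(0,1]$ and say that $v$ buys if $h_v(A_v)\ge\vartheta_v$. Fix the realization and $\vartheta_v$, and let $z$ be the probability that one copy makes $v$ buy. Suppose $z\ge n^{-2}$, and consider a scale with $1\le sz\le2$.

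If the copies are not halted, one of them makes $v$ buy with probability at least $1-1/e$. Their total cost exceeds $8sB$ with probability at most $1/8$, by Markov's inequality. Since $h_v$ is monotone and $1-1/e-1/8>1/2$, the new policy makes $v$ buy with probability at least $1/(16sL)\ge z/(32L)$.

Averaging and summing over $v$, it earns at least $(\OA-W/n^2)/(32L)\ge\OA/(64L)$.
\end{IEEEproof}

\subsection{The Diluted Run}
Fix the committed policy $\pi$ of Lemma~\ref{lem:commit} and a list $\sigma=(1,\dots,r)$. Put
\[
K=4qL=1/\gamma,\qquad C=2e^2q.
\]
A \emph{move} is a pair $(t,j)$ of a step $t\le n$ and a layer $j\le q$. Give each move a uniform \emph{color} in $[K]$ and its own \emph{private copy} of a realization of layer $j$. The colors, the private copies, $\tau$ and $\Phi$ are mutually independent. A move of color~1 is \emph{real} and reads $\Phi^j$. Every other move reads its private copy.

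\begin{definition}[Diluted Run]
Initially no node has accepted any feature. In step $t$, policy $\pi$ chooses a seed $u_t$ from $\tau$ and the earlier outcomes. For each layer $j$, move $(t,j)$ then proceeds as follows. If $u_t$ has already accepted $j$, nothing happens. Otherwise $u_t$ accepts $j$. Whenever a node newly accepts $j$, the move reads all its outgoing edges, and the heads of the live ones accept $j$. The \emph{outcome} of the move is the list of edge states read. After $\pi$ stops, all outcomes are empty.
\end{definition}

The \emph{transcript} $H$ is the sequence whose first entry is $\tau$ and whose other entries are the outcomes, in order of execution. Until the end of this section, $S$ and all acceptances refer to the diluted run. The \emph{fresh law} of a move is the law of its outcome, given the earlier entries, when it reads its private copy.

\begin{lemma}\label{lem:law}
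The transcript $H$ has the same law as in an ordinary run of $\pi$. For every $i$, the colors in layers $j\ge i$ are independent of the triple consisting of $H$, $\Phi^{<i}$ and the colors in layers $j<i$.
\end{lemma}
\begin{IEEEproof}
Condition on $\Phi^{<i}$, on all colors and on the entries before a given move. A move in layer $j\ge i$ reads only edges leaving nodes that had not accepted $j$ before it. No earlier move has read these edges in layer $j$. Its outcome therefore has the fresh law, whatever its color. The law of a move in layer $j<i$ depends only on $\Phi^j$, its own color and the earlier entries.

Thus the law of $H$, given $\Phi^{<i}$ and all colors, does not involve the colors in layers $j\ge i$. This proves the second claim. For $i=1$ every move has the fresh law, as it does in an ordinary run. This proves the first.
\end{IEEEproof}

Our plan is
\begin{equation}\label{eq:plan}
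x_u^i=\gamma y_u^i,\qquad y_u^i=\Pr[u\in S\mid\Phi^{<i}].
\end{equation}
Since $\tau$ is independent of $\Phi$, we have $\sum_uc(u)y_u^i\le\E[\beta]\le B$. Hence $x^i\in X$.

Next we measure how much the real moves in layers $j\ge i$ favor a seed $u$. For fixed $i$ and $u$, define the martingale
\[
Y_m=\Pr[u\in S\mid\Phi^{<i},\text{ first $m$ entries of }H].
\]
It starts at $y_u^i$ and ends at the indicator of $u\in S$. Let $\rho_m=Y_m/Y_{m-1}$, with $\rho_m=1$ if $Y_{m-1}=0$. Given $\Phi^{<i}$ and the earlier entries, $\rho_m$ has mean one. For a color $k$, let
\[
\Lambda_{i,u}^k=\prod\rho_m,
\]
where the product ranges over the moves of color $k$ in layers $j\ge i$. Call $k$ \emph{heavy} for $(i,u)$ if $\Lambda_{i,u}^k>C$.

The seed $u_t$ is determined by the entries before step $t$. Therefore
\begin{equation}\label{eq:stop}
u_t=u\ \Longrightarrow\ \rho_m=1\text{ for all moves in steps }t'\ge t.
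\end{equation}

The next bound holds for each realization separately. It can thus be applied on the event that $u$ reaches a given customer, however rare that event is.

\begin{lemma}\label{lem:point}
Let $\mathcal U_{i,u}$ be the event that, for some $t$, we have $u_t=u$, move $(t,i)$ is real, and color~1 is not heavy for $(i,u)$. Then
\[
\Pr[\mathcal U_{i,u}\mid\Phi]\le Cx_u^i.
\]
\end{lemma}
\begin{IEEEproof}
Let $\Lambda'$ be the product of $\rho_m$ over all entries that do not appear in $\Lambda_{i,u}^1$. These are $\tau$, the moves in layers $j<i$, and the non-real moves in layers $j\ge i$.

Given $\Phi^{<i}$ and the earlier entries, they have the following laws. The entry $\tau$ has its prior law. A move in layer $j\ge i$ has the fresh law. A move in layer $j<i$ follows $\Phi^j$ with probability $\gamma$, and has the fresh law otherwise.

Now condition also on all of $\Phi$ and on the colors in layers $j\ge i$. This fixes which entries appear in $\Lambda'$. It does not change their laws, because each is generated from $\Phi^{<i}$, the earlier entries and new independent randomness. So every factor of $\Lambda'$ still has conditional mean one, and $\E[\Lambda'\mid\Phi]=1$.

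If $u\in S$, the product of all ratios telescopes to give $y_u^i\Lambda_{i,u}^1\Lambda'=1$. If in addition $\Lambda_{i,u}^1\le C$, then $Cy_u^i\Lambda'\ge1$. By Markov's inequality,
\[
\Pr[u\in S,\ \Lambda_{i,u}^1\le C\mid\Phi]\le Cy_u^i.
\]
By \eqref{eq:stop}, the event $\{u_t=u,\ \Lambda_{i,u}^1\le C\}$ is determined by $\Phi^{<i}$ and by the entries and colors before step $t$. Given $\Phi$, it is therefore independent of the color of $(t,i)$. Multiplying by $\gamma$ and summing over $t$ proves the lemma.
\end{IEEEproof}

\begin{lemma}\label{lem:heavy}
For each $i$ and $u$, the probability that at least $2L$ colors are heavy for $(i,u)$ is at most $n^{-3}$.
\end{lemma}
\begin{IEEEproof}
Fix a set $Z$ of $2L$ colors, and condition on the colors in layers $j\ge i$. By Lemma~\ref{lem:law}, this does not change the law of $(H,\Phi^{<i})$. Then $\prod_{k\in Z}\Lambda_{i,u}^k$ is a product of the ratios $\rho_m$ over a fixed set of indices, so it has mean one. Hence all colors of $Z$ are heavy with probability at most $C^{-2L}$. A union bound gives
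\[
\binom K{2L}C^{-2L}\le\Big(\frac{2eq}C\Big)^{2L}=e^{-2L}\le n^{-3}.
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:relax}]
The \emph{arrival list} of $v$ consists of the features she accepts, ordered by the step of acceptance. Ties are broken by the original numbering of the features. Let $P_{v,\sigma}$ be the probability that this list is $\sigma$. By Lemma~\ref{lem:law}, it is the same in an ordinary run and in a diluted run.

Fix $\sigma=(1,\dots,r)$ and $v$. When the arrival list is $\sigma$, let $t_1\le\dots\le t_r$ be the steps in which $v$ accepts features $1,\dots,r$. For $1\le i\le r+1$, let $\mathcal E_i$ be the event that the arrival list is $\sigma$ and that move $(t_j,j)$ is real for every $j<i$. The colors are independent of $H$, so
\[
\Pr[\mathcal E_i]=\gamma^{i-1}P_{v,\sigma}.
\]
For $i\le r$, let $\mathcal D_i\subseteq\mathcal E_1$ be the event that color~1 is heavy for $(i,u_{t_i})$. We show that these events remove only about half of $\mathcal E_{r+1}$.

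Condition on $H$, $\Phi^{<i}$ and the colors in layers $j<i$. This determines $\mathcal E_i$, the steps $t_j$ and the ratios for $(i,u_{t_i})$. By Lemma~\ref{lem:law}, the remaining colors are independent and uniform. By \eqref{eq:stop}, $\mathcal D_i$ depends only on colors in steps before $t_i$, whereas the moves $(t_j,j)$ with $j\ge i$ lie in steps $t_j\ge t_i$. Hence
\[
\Pr[\mathcal E_{r+1}\cap\mathcal D_i]=\gamma^{r-i+1}\Pr[\mathcal E_i\cap\mathcal D_i].
\]

Under the same conditioning the $K$ colors are symmetric. The conditional probability of $\mathcal D_i$ is thus the expected fraction of heavy colors. By Lemma~\ref{lem:heavy} and a union bound over $u$, this fraction is below $2L/K=1/(2q)$ outside an event of unconditional probability at most $n^{-2}$. Therefore
\[
\Pr[\mathcal E_i\cap\mathcal D_i]\le\frac{\Pr[\mathcal E_i]}{2q}+n^{-2}.
\]
It follows that $\mathcal G=\mathcal E_{r+1}\setminus\bigcup_{i\le r}\mathcal D_i$ satisfies
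\begin{equation}\label{eq:lower}
\Pr[\mathcal G]\ge\tfrac12\gamma^rP_{v,\sigma}-qn^{-2}.
\end{equation}

On $\mathcal G$, node $v$ accepts each feature $i\le r$ in a real move. The seed $u=u_{t_i}$ therefore lies in $R_v(\Phi^i)$, and $\mathcal U_{i,u}$ occurs. Summing Lemma~\ref{lem:point} over $u\in R_v(\Phi^i)$, separately for each $i$, gives
\begin{equation}\label{eq:upper}
\Pr[\mathcal G\mid\Phi]\le C\min\Big\{1,\min_{i\le r}x^i(R_v(\Phi^i))\Big\}.
\end{equation}
By \eqref{eq:lower} and \eqref{eq:upper}, the plan \eqref{eq:plan} shows that
\[
\LP_\sigma\ge\frac{\gamma^q}{2C}\sum_va_vP_{v,\sigma}-\frac{qW}{Cn^2}.
\]
The sums $\sum_va_vP_{v,\sigma}$ add up to $f_{\rm avg}(\pi)$ over all $\sigma$. Lemma~\ref{lem:commit} completes the proof.
\end{IEEEproof}

\section{Algorithm and Theoretical Analysis}\label{sec:alg}
Following \cite{CGW}, we first assume exact access to the relevant expectations and then replace them by samples. Our oracle is stronger than theirs, since it also maximizes. The final algorithm needs no oracle.

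\subsection{Layered Policy under the Oracle Model}
Fix $\sigma=(1,\dots,r)$. For $z\in[0,1]^V$, $x\in X$ and a layer realization $\psi$, define the vector $F(z,x,\psi)$ by
\[
F(z,x,\psi)_v=\min\{z_v,\,x(R_v(\psi))\}.
\]
Let $J_{r+1}(z)=\sum_va_vz_v$, and for $i=r,\dots,1$ let
\begin{equation}\label{eq:dp}
\begin{aligned}
Q_i(z,x)&=\E\big[J_{i+1}(F(z,x,\Phi^i))\big],\\
J_i(z)&=\max_{x\in X}Q_i(z,x).
\end{aligned}
\end{equation}
The layers are independent, so backward induction gives $J_1(\mathbf 1)=\LP_\sigma$. In the oracle model, $\textsc{Select}(i,z)$ returns a maximizer of $Q_i(z,\cdot)$ over $X$.

A plan may use all of $\Phi^{<i}$, but a policy sees only part of it. Algorithm~\ref{alg} fills in the unseen part by sampling. A node selected in two rounds is seeded only once.

\begin{algorithm}[htbp]
\caption{Layered Policy}\label{alg}
\textbf{Input:} An instance of the adaptive MBPM problem.\\
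\textbf{Output:} A seed set, chosen in at most $q$ rounds.
\begin{algorithmic}[1]
\State Pick a uniform list $\sigma$ and rename it $(1,\dots,r)$;
\State Draw $s$ as in Lemma~\ref{lem:round}, and set $z\gets\mathbf 1$;
\For{$i=1$ to $r$}
\State $x^i\gets\textsc{Select}(i,z)$;
\State Put each $u$ into $S_i$ independently with probability $\min\{1,sx_u^i\}$, and seed $S_i$;
\State Form $\widetilde\Phi^i$: keep the observed layer-$i$ states of edges leaving nodes reachable from $S_i$ in that layer, and resample all other edges of the layer;
\State $z\gets F(z,x^i,\widetilde\Phi^i)$;
\EndFor
\State \Return $S_1\cup\dots\cup S_r$;
\end{algorithmic}
\end{algorithm}

Any fixed function \textsc{Select} with values in $X$ defines a layered plan, through lines 4 and 7 with $\Phi^i$ in place of $\widetilde\Phi^i$. The oracle defines a plan of value $\LP_\sigma$.

\begin{lemma}\label{lem:policy}
Fix $\sigma$ and a function \textsc{Select} whose plan has value $P$. Then Algorithm~\ref{alg} is feasible and earns at least $2^{-q-2}(P-W/n^2)$ in expectation.
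\end{lemma}
\begin{IEEEproof}
Under any realization, given $s$ and the past, a round has expected cost at most $s\gamma B$. Feasibility follows as in Lemma~\ref{lem:round}.

The variables $s,S_1,\dots,S_i,\widetilde\Phi^{<i}$ depend only on $\Phi^{<i}$ and private coins, so $\Phi^i$ is independent of them. Resampling the edges that an exploration from $S_i$ does not read preserves the law of the layer. Thus $\widetilde\Phi^i$ is also independent of these variables and has the law of $\Phi^i$.

Consequently, the joint law of $s$, the sets $S_i$ and the layers $\widetilde\Phi^i$ is unchanged if we first draw all $\widetilde\Phi^i$, compute $x^1,\dots,x^r$ from them, and then round as in Lemma~\ref{lem:round}. Moreover, $S_i$ reaches the same nodes in $\widetilde\Phi^i$ as in $\Phi^i$. If $S_i$ meets $R_v(\widetilde\Phi^i)$ for every $i\le r$, then $v$ really accepts these features and contributes at least $a_v$. Apply Lemma~\ref{lem:round}, take expectations and sum over $v$.
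\end{IEEEproof}

\subsection{Layered Policy under the Noise Model}
\subsubsection{Technique}
Before seeding, draw a multiset $\Omega_i$ of $M$ independent realizations of each layer $i\le r$, with $M$ as in Lemma~\ref{lem:sample}. Put $\widehat J_{r+1}=J_{r+1}$. Define $\widehat Q_i$ and $\widehat J_i$ by the recursion \eqref{eq:dp}, with the expectation replaced by the mean over $\Omega_i$. Now let $\textsc{Select}(i,z)$ maximize $\widehat Q_i(z,\cdot)$.

This is a linear program. For each $j\in\{i,\dots,r\}$ and each sequence $(\omega_i,\dots,\omega_{j-1})\in\Omega_i\times\dots\times\Omega_{j-1}$, it has a vector $x^j[\omega_i,\dots,\omega_{j-1}]\in X$. For each $v$ and each full sequence $\omega=(\omega_i,\dots,\omega_r)$, it has a variable $\zeta_{v,\omega}\le z_v$ with
\[
\zeta_{v,\omega}\le x^j[\omega_i,\dots,\omega_{j-1}]\big(R_v(\omega_j)\big),\qquad i\le j\le r.
\]
It maximizes the mean over $\omega$ of $\sum_va_v\zeta_{v,\omega}$, and \textsc{Select} returns its vector for $j=i$. The program has $O(nM^q)$ variables and constraints.

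\subsubsection{Theoretical Analysis}
\begin{lemma}\label{lem:noise}
With probability at least $1-q/n^2$ over the samples, the resulting plan has value at least $\LP_\sigma-2q^2W/n^2$.
\end{lemma}
\begin{IEEEproof}
By backward induction, each $J_i$ takes values in $[0,W]$ and is $W$-Lipschitz. The map $F$ is $n$-Lipschitz in $(z,x)$. Hence Lemma~\ref{lem:sample} applies to $J_{i+1}(F(z,x,\cdot))$ for each $i$.

Suppose its conclusion holds for all $i\le r$. Another backward induction gives $|\widehat Q_i-Q_i|\le(r-i+1)W/n^2$ everywhere. The selected vector therefore satisfies
\[
Q_i(z,x^i)\ge J_i(z)-2qW/n^2
\]
for every $z$. Taking expectations along the plan and summing over its $r$ stages proves the claim.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
Fix $q$. Consider the adaptive MBPM problem with arbitrary purchase rules and costs at most $B$. Algorithm~\ref{alg}, with the sampled \textsc{Select}, runs in polynomial time and uses at most $q$ rounds. Its expected cost is at most $B$ under every realization, and its expected profit is
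\[
\Omega\big(\OA/\log^{q+1}n\big).
\]
\end{theorem}
\begin{IEEEproof}
The algorithm solves at most $q$ linear programs of polynomial size. By Lemma~\ref{lem:policy}, it is feasible for every list and every choice of samples. By Lemmas~\ref{lem:policy} and~\ref{lem:noise}, it earns at least
\[
\frac{2^{-q-2}}{e\cdot q!}\sum_\sigma\LP_\sigma-O(W/n^2).
\]
Now apply Theorem~\ref{thm:relax} and use $W/n^2\le\OA/n$.
\end{IEEEproof}

\section{Lower Bounds}\label{sec:low}
All instances in this section use the conjunctive rule. Probabilities and profits that are not specified are zero.

\subsection{Number of Rounds}
\begin{theorem}\label{thm:rounds}
Fix $q\ge2$. There are arbitrarily large instances, with non-uniform costs at most $B$, on which $\OA$ exceeds the expected profit of every feasible $(q-1)$-round policy by a factor $\Omega(n^{1/q}/\log^{q-2}n)$.
\end{theorem}
\begin{IEEEproof}
Take $d$ complete $d$-ary trees, with roots at level~1 and leaves at level $q$. Tree nodes are nodes of $G$ with cost~1; the tree edges are not edges of $G$. Each leaf has its own \emph{customer}, of cost $d$ and profit~1, and passes feature $q$ to her with probability one.

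Each tree node $a$ at a level $i+1\ge2$ has a \emph{gate} of cost $d$. The parent of $a$ passes feature $i$ to this gate with probability $1/d$, and we call $a$ \emph{lucky} if that edge is live. The gate passes feature $i$ with probability one to all customers below $a$. Let $B=qd$. Note that $n=\Theta(d^q)$.

In each tree, an adaptive policy can seed the root and then repeatedly seed a lucky child of the last seed, if there is one. It pays at most $q$ and makes a sale with probability at least $(1-1/e)^{q-1}$. Hence $\OA=\Omega(d)$.

Now consider a feasible $(q-1)$-round policy. It seeds at most $B/d=q$ gates and customers in expectation. Call a non-root tree node \emph{blind} if it is seeded and its parent was not seeded in an earlier round. Given the history when it is chosen, a blind node is lucky with probability $1/d$. So the expected number of lucky blind nodes is also at most $q$. \emph{Mark} the lucky blind nodes and the nodes whose gates are seeded.

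We claim that every buyer who is not a seed lies below a marked node, with all later nodes on the path to her leaf lucky. If some gate on her root-to-leaf path is seeded, take the deepest node with a seeded gate. Otherwise all $q$ nodes of the path are seeded, and all but the root are lucky. Their rounds cannot be strictly increasing, so one of them is blind. This proves the claim.

A node has at least $k$ lucky children with probability at most $1/k!$. Thus, except with probability $d^{-\omega(1)}$, no node has more than $\log_2d$ lucky children. In that case each marked node accounts for at most $\log_2^{q-2}d$ buyers. Since $W=d^q$, the expected profit is $O(\log^{q-2}d)$.
\end{IEEEproof}

\subsection{Hardness of Approximation}
We use Label Cover in the following form, which follows from the PCP theorem and parallel repetition \cite{ALMSS,Raz,Feige}. Given a 3SAT formula of size $N$ and an integer $D\ge1$, one can construct in time $N^{O(D)}$ a biregular bipartite graph on $U\cup U'$, alphabets $\Sigma,\Sigma'$ of size $2^{O(D)}$, and a map $g_{u,w}:\Sigma\to\Sigma'$ for each edge $(u,w)$. A labeling satisfies an edge if its map sends the label of $u$ to the label of $w$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than an $8^{-D}$ fraction.

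\begin{theorem}\label{thm:hard}
Fix $q\ge2$ and $\epsilon>0$. Consider the MBPM problem or its adaptive version, even with unit costs and probabilities in $\{0,1\}$. No randomized polynomial-time algorithm has a constant ratio unless $\mathrm{NP}\subseteq\mathrm{BPP}$. None has ratio $1/\log^{1-\epsilon}n$ unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(N^{\mathrm{polylog}\,N})$.
\end{theorem}
\begin{IEEEproof}
There is only one realization, so the two problems coincide. We describe two layers; any further layers copy the second.

Create a node $(u,a)$ for each $u\in U$ and $a\in\Sigma$, and put $B=|U|$. For $j=1,\dots,D$, take a pairwise independent family of $2^{O(D)}$ maps $\eta:\Sigma'\to\{0,1\}^j$ with uniform values. A \emph{test} $(w,u,u')$ consists of a uniform $w\in U'$ and two independent uniform neighbors of $w$.

For each $j$, each test and each $\eta$, create a customer whose profit is $2^j$ times the probability of that test and map. She receives feature~1 from every $(u,a)$ with $\eta(g_{u,w}(a))=0$, and feature~2 from every $(u',a')$ with $\eta(g_{u',w}(a'))=0$. The total profit is below $2^{D+1}$. Split each customer into $2^{D+1}B$ copies that share her profit equally. Seeded customers then contribute at most~1 in expectation, and $n=N^{O(D)}$.

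Suppose the formula is satisfiable, and seed the nodes of a satisfying labeling. In every test both labels project to the label of $w$, which $\eta$ maps to zero with probability $2^{-j}$. The profit is $D$.

Suppose it is unsatisfiable, and fix the seeded label nodes. Let $\ell(u)$ be the number of seeded labels of $u$. For a test, let $A,A'\subseteq\Sigma'$ be the projections of the seeded labels of $u$ and $u'$, and put $\ell=\max\{\ell(u),\ell(u')\}$. The profit due to these seeds is the mean over tests of
\[
\Psi=\sum_{j=1}^D2^j\Pr_\eta[0\in\eta(A)\text{ and }0\in\eta(A')]<2^{D+1}.
\]
If $\ell\ge2^D$, then $\Psi\le2\ell$. If $A\cap A'=\emptyset$, pairwise independence gives
\[
\Psi\le\sum_j\min\{2^j,\ell^22^{-j}\}\le4\ell.
\]

Let $\delta$ be the probability of the remaining case, in which $\ell<2^D$ and $A\cap A'\ne\emptyset$. Label each $u$ with a random seeded label. Independently, label each $w$ with the projection of a random seeded label of a random neighbor. Use arbitrary labels where none is available. This satisfies at least a $\delta4^{-D}$ fraction of the edges in expectation, so $\delta\le2^{-D}$.

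The mean of $\Psi$ is therefore at most $8\sum_u\ell(u)/|U|+2$. This bound is linear in the number of seeds. Including seeded customers, every random set of expected cost at most $B$ earns at most $11$.

An algorithm with ratio at least $12/D$ thus decides satisfiability with bounded error, by averaging its profit over $2^{O(D)}$ runs. A constant $D$ proves the first claim. For the second, take $D=\lceil\log^kN\rceil$ with $k/(k+1)>1-\epsilon$. Then $n$ is quasi-polynomial in $N$, and $D=\Omega(\log^{k/(k+1)}n)$.
\end{IEEEproof}

\subsection{Role of the Expected Budget}
The following reduction is standard (compare \cite{Shan,Becker}). We include it to explain why Algorithm~\ref{alg} uses large scales.

\begin{proposition}\label{prop:hard}
Let $q=2$. Suppose a polynomial-time policy has ratio $1/\alpha$ and never spends more than $\lambda B$, where $\alpha,\lambda\ge1$. Then Densest $k$-Subgraph on $N$ vertices has a randomized $O(\alpha\lambda^2)$-approximation, with $\alpha$ and $\lambda$ evaluated at $n=N^{O(1)}$.
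\end{proposition}
\begin{IEEEproof}
We may assume $\alpha,\lambda\le N$, $k\ge2$, and that the optimum $m^*$ is at least one. Use unit costs and $B=k$. For each edge, create $2N^3$ customers of profit $1/(2N^3)$, who receive feature~1 from one endpoint and feature~2 from the other.

Seeded customers contribute at most $1/(2N)\le m^*/(2\alpha)$. The seeded vertices, at most $\lambda k$ of them, therefore span at least $m^*/(2\alpha)$ edges in expectation. If there are more than $k$, keep a random $k$ of them. This retains an $\Omega(\lambda^{-2})$ fraction of the edges in expectation.
\end{IEEEproof}

Manurangsi \cite{Man} showed that ETH excludes a polynomial-time $N^{1/(\log\log N)^c}$-approximation for Densest $k$-Subgraph, for some constant $c$. Under randomized ETH, $\alpha$ and $\lambda$ therefore cannot both be polylogarithmic.

\section{Conclusion}\label{sec:con}
With an expected budget, a fixed number $q$ of features and no seed costing more than the budget, adaptive multi-feature profit maximization has a polylogarithmic approximation for arbitrary thresholds. One round of seeding per feature suffices for this, and for $q\ge2$ fewer rounds do not.

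For the non-adaptive problem with $q\ge2$, the exponent of the logarithm is optimal under the assumption of Theorem~\ref{thm:hard}. For the adaptive problem, our bounds leave it between $1$ and $q+1$. We do not know whether it must grow with $q$, or what can be achieved when $q$ is part of the input.

\end{document}
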